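# Gibbs-type mixtures are inconsistent for the number of clusters but efficient for the components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitman–Yor and related Gibbs-type mixtures overestimate the number of clusters when the data come from a finite mixture. Post-processing can correct the count, but it has not been known whether accuracy is lost relative to a model with the right number of components. We show that, for standard base measures, none is lost asymptotically. Take multivariate location–scale Gaussian kernels, a Pitman–Yor prior with positive discount, and any base measure with a continuous positive density. Then the heaviest atoms satisfy, in total variation, the Bernstein–von Mises theorem of the exact-fitted model. Only $n^{o(1)}$ observations are allocated to the other atoms, against at least $n^{1/2-o(1)}$ under a Dirichlet process. With a normal-inverse-Wishart base measure, the posterior number of clusters grows as an explicit power of $\log n$ and has a gamma limit law. These statements follow from theorems for general kernels, governed by one tail exponent of the base measure. They imply that the Merge-Truncate-Merge algorithm gives efficient and calibrated inference.

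**Keywords:** Bernstein–von Mises theorem; Clustering; Finite mixtures; Gibbs-type process; Post-processing

## 1 Introduction

**Motivation.** Suppose that data come from a mixture with an unknown finite number $K_0$ of components. One may put a prior on that number, which gives a mixture of finite mixtures (MFM). One may also fit an infinite mixture and examine the number $K_n$ of clusters in the sample. Miller and Harrison (2014) proved that $K_n$ is inconsistent under Dirichlet and Pitman–Yor priors, and Alamichel, Bystrova, Arbel and Kon Kam King (2022) extended this to Gibbs-type and multinomial processes.

Alamichel et al. also suggested that a Gibbs-type mixture, followed by the Merge-Truncate-Merge (MTM) algorithm of Guha, Ho and Nguyen (2021), might replace an MFM. Their guarantee for the Pitman–Yor process concerns univariate location mixtures with bounded parameters, and its rate is logarithmic. As they point out, it does not cover the conjugate location–scale model of their data analysis. We ask whether the replacement costs anything in such a model.

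**Asymptotic properties of Bayesian mixtures.** Nguyen (2013) and Scricciolo (2014) obtained contraction rates for the mixing measure of infinite location mixtures, logarithmic for Gaussian kernels. Bariletto et al. (2026) allow an unknown common covariance. These results invert a bound on the density. This is impossible when each Gaussian component has its own covariance, because infinite mixtures are then not identifiable (see Le et al., 2026).

Faster rates are available at a finite truth. Rousseau and Mengersen (2011) showed that the extra weights of a suitable overfitted mixture vanish at a rate close to $n^{-1/2}$. Guha et al. (2021) obtained a nearly parametric rate for the MFM.

The closest work to ours is Ascolani (2026), on Dirichlet process location mixtures with compact parameter space. He bounds the mass outside $K_0$ atoms by $n^{-1/2+o(1)}$ and shows that $K_n\asymp\log n$ when the concentration parameter is large. He conjectures that the first result extends to the Pitman–Yor process with discount $\sigma$, and expects $K_n=O(n^\sigma)$ from the prior behaviour. None of these results identifies the limiting posterior of an infinite mixture.

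**The role of the base measure.** Compactness turns out to affect the answer. When $\sigma>0$, the small atoms of the mixing measure share one random scale. If the base measure allows very dispersed components, some small atoms predict outliers. The sample contains no such outliers, so the posterior lowers the common scale. This suppresses all the small atoms, including those that the data could not detect individually. Their total mass can then fall far below $n^{-1/2}$, where it no longer disturbs the estimation of the true components.

**Contributions and outline.** We consider Gibbs-type priors with a regularly varying tilt, a class containing every Pitman–Yor process with $\sigma>0$. Our contributions are the following (see Table 1).

- We express the growth of $K_n$ and the mass of the extra atoms through a tail exponent $\kappa\in[0,\sigma/2]$ of the base measure (Theorems 1 and 3). We also obtain a gamma limit law for $K_n$ (Theorem 2).
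- Our main result is that, when $\kappa<\sigma/2$, the $K_0$ heaviest atoms have asymptotically the same posterior as if $K_0$ were known (Theorem 4). MTM then gives efficient inference with correct frequentist coverage (Corollary 1).
- We show that $\kappa=0$ for location–scale Gaussian mixtures, in every dimension and at every finite truth (Proposition 2). The Dirichlet process does not share the resulting fast emptying (Proposition 1).

*Table 1. Posterior behaviour for Gaussian kernels at a finite truth. Powers of $n$ are given up to factors $n^{o(1)}$, except in the last row. Here $\tau^2$ is the ratio of base to kernel variance, and $a$ is defined in Proposition 2.*

| Model | $K_n$ | Extra mass | $K_0$ heaviest atoms |
|---|---|---|---|
| Dirichlet, location, compact (Ascolani, 2026) | $\log n$ (large concentration) | $\le n^{-1/2}$ | rate $n^{-1/2}$ |
| Dirichlet, location–scale (ours) | | $\ge n^{-1/2}$ | |
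| Gibbs, location, $\sigma\tau^2\le1$ (ours) | $n^{\sigma/2}$ | $n^{-1/2}$ | rate $n^{-1/2}$ |
| Gibbs, location, $\sigma\tau^2>1$ (ours) | $n^{\sigma/(1+\sigma\tau^2)}$ | $n^{-\sigma\tau^2/(1+\sigma\tau^2)}$ | oracle posterior |
| Gibbs, conjugate location–scale (ours) | $(\log n)^a\times$ gamma | $O((\log n)^{a/\sigma}/n)$ | oracle posterior |

Section 2 introduces the model. Section 3 quantifies the inconsistency of $K_n$, and Section 4 contains the consistency and efficiency results. Section 5 treats standard kernels. The proofs are in the appendices.

## 2 Bayesian mixture models and mixing measures

### 2.1 Mixture model

Let $f_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be strictly positive densities on $\mathcal X\subset\mathbb R^p$, with laws $P_\theta$ and distribution functions $F_\theta$. For a finite measure $\xi$ on $\Theta$, write $|\xi|=\xi(\Theta)$ and $f_\xi=\int f_\theta\,\xi(d\theta)$, and define $P_\xi$ and $F_\xi$ likewise.

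Given a discrete mixing measure $G$, each observation is allocated independently to an atom drawn from $G$, and is then drawn from the corresponding kernel. The number of atoms used by $X_{1:n}$ is $K_n$.

The data are in fact i.i.d. from $f_0=f_{G_0}$, where $G_0=\sum_{j=1}^{K_0}w_j^0\delta_{\theta_j^0}$ has distinct atoms and positive weights. The exact-fitted model has parameter
$$\psi=(w_1,\dots,w_{K_0-1},\theta_1,\dots,\theta_{K_0})\in\mathbb R^D,\qquad D=K_0(d+1)-1,$$
mixing measure $G_\psi$, density $f_\psi$, and true value $\psi_0$. We write $\|\cdot\|$ for the supremum norm.

**Condition 1 (Identifiability).**
(a) For each fixed $m$, if $G_n$ has at most $m$ atoms and $\|F_{G_n}-F_0\|\to0$, then $G_n\to G_0$ weakly.
(b) The densities $f_\theta$, $\theta\in\Theta$, are linearly independent. So are the $K_0(d+1)$ functions $f_{\theta_j^0}$ and $\partial_l f_{\theta_j^0}$, for $j\le K_0$ and $l\le d$.

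Neither second-order identifiability nor identifiability of infinite mixtures is assumed. Let $H$ denote the base measure.

**Condition 2 (Regularity).** There are disjoint closed balls $U_j\subset\Theta$, centred at $\theta_j^0$, on whose union $U$ the measure $H$ has a continuous positive density and $\theta\mapsto f_\theta(x)$ is continuously differentiable. With $M(x)=1+\sup_{\theta\in U}|\nabla\log f_\theta(x)|$, we have $\int M^b\sup_{\theta\in U}f_\theta<\infty$ for every $b>0$.

### 2.2 Gibbs-type processes

Fix $\sigma\in(0,1)$. Let $\mathsf Q$, with expectation $\mathsf E$, be the law of $\mu=\sum_i s_i\delta_{\theta_i}$, where the points $(s_i,\theta_i)$ form a Poisson process with intensity
$$\frac{\sigma}{\Gamma(1-\sigma)}s^{-1-\sigma}\,ds\,H(d\theta).$$
Put $T=|\mu|$. For $g\ge0$,
$$\mathsf E\,e^{-\int g\,d\mu}=e^{-\int g^\sigma dH},\qquad\text{so that}\qquad \int g\,d\mu\overset{d}{=}\Big(\int g^\sigma dH\Big)^{1/\sigma}T.\tag{1}$$
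The Gibbs-type prior $\Pi$ with tilt $h$ is the law of $G=\mu/T$ under the probability $h(T)\mathsf Q(d\mu)$ (Pitman, 2003; Gnedin and Pitman, 2006).

**Condition 3 (Tilt).** The function $h$ is regularly varying at infinity with index $-\alpha$, where $\alpha>-\sigma$, and $\mathsf E[h(T)^2;T\le t]<\infty$ for every $t$.

The Pitman–Yor process has $h(t)\propto t^{-\alpha}$. A compactly supported hyperprior on its concentration parameter is also covered, with $\alpha$ the left endpoint of the support. The exponential tilt of the normalized generalized gamma process is not covered.

### 2.3 Posterior convergence

Events $\mathcal B_n$ hold *with high posterior probability* if $\Pi(\mathcal B_n\mid X_{1:n})\to1$ in $P_0$-probability. We write $Y_n=n^{b+o(1)}$ *a posteriori* if, for every $\delta>0$, we have $n^{b-\delta}\le Y_n\le n^{b+\delta}$ with high posterior probability.

## 3 Inconsistency results

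### 3.1 Growth of the number of clusters

For $A\subset\mathcal X$, put
$$u_A(\theta)=P_\theta(A^c),\qquad v_A(\theta)=\min\Big\{1,\Big(\frac1n\int_A\frac{f_\theta^2}{f_0}\Big)^{1/2}\Big\}.$$
Consider an extra atom of weight $1/n$ at $\theta$. Then $u_A(\theta)$ is the expected number of observations it places outside $A$, and $v_A(\theta)$ measures its signal-to-noise ratio inside $A$.

**Condition 4 (Tail exponent).** There are $\kappa\in[0,\sigma/2]$ and sets $A_n$ with $nP_0(A_n^c)\to0$ such that
$$\int(u_{A_n}+v_{A_n})^\sigma dH\le n^{-\kappa+o(1)}.$$
If $\kappa<\sigma/2$, we also require
$$q_n:=\int P_\theta(A_n^c)^\sigma H(d\theta)=n^{-\kappa+o(1)}.$$

Two cases are immediate. If $\int(\int f_\theta^2/f_0)^{\sigma/2}dH<\infty$, as for Gaussian location kernels on a compact set, then $A_n=\mathcal X$ gives $\kappa=\sigma/2$. At the other extreme, since $q_n\ge P_H(A_n^c)$,
$$nP_0(A_n^c)\to0\ \text{ and }\ P_H(A_n^c)=n^{-o(1)}\quad\Longrightarrow\quad\kappa=0.\tag{2}$$
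So $\kappa=0$ whenever the prior predictive distribution has much heavier tails than the truth.

**Theorem 1 (Growth exponent).** *Under Conditions 1–4, $K_n=n^{\kappa+o(1)}$ a posteriori.*

The posterior exponent is thus at most half of the prior exponent $\sigma$.

### 3.2 Limit law of the number of clusters

The next condition says that the exact position of the edge of $A_n$ does not matter.

**Condition 5 (Sharp edge).** We have $\kappa<\sigma/2$, and there are sets $B_n\subset A_n$ such that
$$\int\{P_\theta(A_n\setminus B_n)+v_{B_n}(\theta)\}^\sigma H(d\theta)=o(q_n).$$

**Theorem 2 (Gamma limit).** *Under Conditions 1–5, $q_n\to0$, and the posterior law of $q_nK_n$ converges weakly, in $P_0$-probability, to the gamma law with shape $K_0+\alpha/\sigma$ and rate one.*

The proofs are in Appendix B. The gamma density has a simple origin. Let $\lambda$ be the expected number of small clusters. Given $K_0$ large atoms, the prior weights $\lambda$ approximately by $\lambda^{K_0+\alpha/\sigma-1}$. By (1), the small atoms produce no observation outside $A_n$ with probability about $e^{-\lambda q_n}$. We show that this is asymptotically the whole integrated likelihood of $\lambda$.

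## 4 Consistency and efficiency results

Let $R(G)$ be the mass of $G$ outside its $K_0$ heaviest atoms, and let $N_n$ be the number of observations allocated outside them. Let $\psi(G)$ collect the locations and renormalized weights of these atoms. We label them so that the $j$th lies in $U_j$ when this is possible, and arbitrarily otherwise. The results of this section are proved in Appendix C.

### 4.1 Emptying extra clusters

**Theorem 3 (Gibbs-type processes).** *Under Conditions 1–4, $R(G)=n^{-1+\kappa/\sigma+o(1)}$ a posteriori. For every $\delta>0$, with high posterior probability,*
$$N_n\le n^{\kappa/\sigma+\delta},\qquad|\psi(G)-\psi_0|\le n^{-1/2+\delta}.$$
*If Condition 5 also holds, then $nR(G)+N_n\le M_nq_n^{-1/\sigma}$ with high posterior probability, for every $M_n\to\infty$.*

This gives the emptying conjectured by Ascolani (2026), under our conditions. The rate is strictly faster than $n^{-1/2}$ when $\kappa<\sigma/2$, and a positive discount is essential for this.

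**Proposition 1 (Dirichlet process).** *Assume Conditions 1 and 2, and that $\sup_{\theta,\theta'\in U_1}\int f_\theta^2/f_{\theta'}<\infty$. Under a Dirichlet process prior with any concentration $\alpha>0$, for every $\delta>0$, we have $R(G)\ge n^{-1/2-\delta}$ and $N_n\ge n^{1/2-\delta}$ with high posterior probability.*

### 4.2 An oracle Bernstein–von Mises theorem

Let $I_0$ be the Fisher information of the exact-fitted model at $\psi_0$, and let
$$\hat\psi_n=\psi_0+\frac1nI_0^{-1}\sum_{i=1}^n\nabla_\psi\log f_{\psi_0}(X_i).$$

**Theorem 4 (Oracle posterior).** *Under Conditions 1–4 with $\kappa<\sigma/2$,*
$$\Big\|\Pi\big(\psi(G)\in\cdot\mid X_{1:n}\big)-\mathcal N\big(\hat\psi_n,(nI_0)^{-1}\big)\Big\|_{\mathrm{TV}}\longrightarrow0\quad\text{in }P_0\text{-probability}.$$
*The same Gaussian law approximates the relabelled posterior of the exact-fitted model, for any prior with a continuous positive density.*

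Since $R(G)=o(n^{-1/2})$ here, $G$ itself contracts at rate $n^{-1/2}$ in the bounded Lipschitz metric, with no logarithmic factor. Moreover, an MFM conditioned on having $K_0$ components is an exact-fitted model. Hence, whenever an MFM with such priors is consistent for $K_0$, its posterior and that of $\psi(G)$ merge in total variation.

### 4.3 Merge-Truncate-Merge algorithm

The algorithm of Guha et al. (2021) takes a draw $G$, an order $r\ge1$, a radius $\omega$ and a constant $c$. It has two stages.

1. It visits the atoms in size-biased random order. An atom within distance $\omega$ of an earlier retained atom gives its weight to that atom and is removed.
2. It discards each atom whose weight $w$ is at most $(c\omega)^r$, or whose distance $t$ to a heavier retained atom satisfies $wt^r\le(c\omega)^r$. Each discarded weight goes to the nearest retained atom.

Call the output $\tilde G$ and its number of atoms $\tilde K$.

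**Corollary 1.** *Assume Conditions 1–4. There is $c_0=c_0(G_0,r)>0$ such that, for every $\delta>0$, with high posterior probability,*
$$\tilde K=K_0\qquad\text{and}\qquad|\psi(\tilde G)-\psi(G)|\le K_0R(G),$$
*simultaneously for all $\omega\le c_0$ and all $c$ with $n^{-1+\kappa/\sigma+\delta}\le(c\omega)^r\le c_0$.*

*Suppose also that $\kappa<\sigma/2$, and consider a continuously differentiable real function of $\psi$ with nonzero gradient at $\psi_0$. Its equal-tailed credible intervals computed from $\tilde G$ have asymptotically nominal coverage, and asymptotically the same length as those of the exact-fitted model.*

The first statement establishes, for these priors, the plateau at $K_0$ that Alamichel et al. observed in their plots of $\tilde K$ against $c$.

## 5 Examples

The following statements hold for every finite $G_0$ and are proved in Appendix D.

**Proposition 2 (Location–scale Gaussian mixtures).** *Let $P_\theta=\mathcal N_p(m,\Sigma)$, with $m\in\mathbb R^p$ and $\Sigma$ any positive definite matrix.*

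*(a) If $H$ has a continuous positive density, Conditions 1, 2 and 4 hold with $\kappa=0$.*

*(b) Suppose that $\Sigma\sim\mathrm{IW}_p(\nu_0,\Psi)$ and $m\mid\Sigma\sim\mathcal N_p(m_0,\Sigma/\lambda_0)$ under $H$. Then Condition 5 also holds, with*
$$q_n\sim C_0(\log n)^{-a},\qquad a=\frac{\nu_0-p+1}{2},$$
*where $C_0\in(0,\infty)$ is given in (9).*

For $p=1$, the exponent $a$ is the shape of the inverse-gamma prior. The real-data model of Alamichel et al. has $a=2$. With its hyperparameters held fixed, it therefore produces of order $(\log n)^2$ clusters, whatever the positive discount. Corollary 1 justifies their radius $\omega=(\log n)^{-1/2}$ in that model.

**Proposition 3 (Gaussian location mixtures).** *If $P_\theta=\mathcal N_p(\theta,I_p)$ and $H=\mathcal N_p(m_0,\tau^2I_p)$, Conditions 1, 2 and 4 hold with*
$$\kappa=\frac{\sigma}{\max(2,\,1+\sigma\tau^2)}.$$

There is thus a phase transition at $\sigma\tau^2=1$, above which Theorem 4 applies.

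**Proposition 4 (Other conjugate models).** *Let $H$ be gamma with shape $a$ and rate $b$. For Poisson kernels with mean $\theta$ and exponential kernels with rate $\theta$, Conditions 1, 2 and 4 hold with $\kappa=0$. In the exponential case Condition 5 also holds, with $q_n\sim\{b\min_j\theta_j^0/(\sigma\log n)\}^a$.*

## 6 Discussion

A priori, a Pitman–Yor process produces far more clusters than a Dirichlet process, so it may seem the worse choice for data from a finite mixture. With location–scale Gaussian kernels, however, it leaves far fewer observations in spurious clusters. After post-processing, it is asymptotically as accurate as a model that knows $K_0$. Restricting the parameter space to a compact set can hide this effect entirely.

The results have limits. They are pointwise in $G_0$ and require a well-specified kernel. The mechanism should become visible only once $q_n$ dominates $n^{-\sigma/2}$, which can require very large samples when $\sigma$ is small. We do not claim a Gaussian limit when $\kappa=\sigma/2$. Nor do we treat hyperpriors on $\sigma$ or $H$. It would be useful to know how fast the dimension of a Pitman–Yor multinomial process must grow for it to inherit Theorem 4.

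## References

Alamichel, L., Bystrova, D., Arbel, J. and Kon Kam King, G. (2022). Bayesian mixture models (in)consistency for the number of clusters. arXiv:2210.14201.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 962–994.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *Journal of Mathematical Sciences*, 138, 5674–5685.

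Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli*, 27, 2159–2188.

Gupta, A. K. and Nagar, D. K. (2000). *Matrix Variate Distributions*. Chapman & Hall/CRC.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15, 3333–3370.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics*, 41, 370–400.

Pitman, J. (2003). Poisson–Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed*. Institute of Mathematical Statistics.

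Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73, 689–710.

Scricciolo, C. (2014). Adaptive Bayesian density estimation in $L^p$-metrics with Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. *Bayesian Analysis*, 9, 475–520.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A. Structure of the posterior

We first compare prior masses with a lower bound on the marginal likelihood. This device is standard (Ghosal and van der Vaart, 2017, Chapter 8), and Rousseau and Mengersen (2011) and Ascolani (2026) use it for mixtures. The additional ingredient here is to test for outliers and evaluate the error of that test by (1).

### A.1 Notation and preliminary lemmas

Put
$$k=K_0,\qquad\gamma=\alpha+k\sigma>0,\qquad\beta=1-\kappa/\sigma\in[1/2,1],\qquad\varepsilon_n=\frac{\log n}{\sqrt n}.$$
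Let $\mathcal V_n=\{\psi:|\psi-\psi_0|\le\varepsilon_n\log n\}$. Write $L_n(G)=\prod_i(f_G/f_0)(X_i)$, $L_n(\psi)=L_n(G_\psi)$ and $Z_n=\int L_n\,d\Pi$. Let $\mathbb P$ be the joint law of the random measure, allocations and data under the Bayesian model. Positive constants $c,C$ may change between occurrences, and $n$ is always large.

From (1),
$$\mathsf Q(T>t)\le Ct^{-\sigma},\qquad\mathsf Q(T<1/t)\le e^{1-t^\sigma}.\tag{3}$$
We use two properties of regular variation (Bingham et al., 1987, Section 1.5). First, $h(xt)/h(t)\to x^{-\alpha}$ locally uniformly in $x>0$. Second, Potter's bound states that $h(xt)/h(t)\le C_\epsilon x^{-\alpha}\max(x,1/x)^\epsilon$ for each $\epsilon>0$, when $t$ and $xt$ are large.

In particular $h(t)=t^{-\alpha+o(1)}\le t$ for large $t$. By Cauchy–Schwarz, for $0\le\varphi\le1$,
$$\mathsf E[h(T)\varphi(\mu);T\le n^2]\le Cn^2(\mathsf E\varphi)^{1/2}.\tag{4}$$

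Let $(s_j,\theta_j)$ now denote the heaviest atom of $\mu$ in $U_j$. Set $S=\sum_{j\le k}s_j$ and $w_j=s_j/S$, which defines $\psi$. Let $\nu$ be the rest of $\mu$, and put $\xi=n\nu/S$. Then
$$G=\frac{SG_\psi+\nu}{S+|\nu|}=\frac{nG_\psi+\xi}{n+|\xi|}.$$
The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) computes an expected sum over $k$ distinct Poisson points by integrating those points against the intensity and replacing the other points by an independent copy of the process. It shows that the prior law of $(\psi,S,\nu)$ is
$$\pi(\psi)\,h(S+|\nu|)\,S^{-1-k\sigma}\,d\psi\,dS\,\mathsf Q(d\nu),\tag{5}$$
restricted to configurations where, for each $j$, $\nu$ has no atom in $U_j$ heavier than $Sw_j$. Here $\pi(\psi)=C\prod_jw_j^{-1-\sigma}H'(\theta_j)$, and $H'$ is the density of $H$.

**Lemma 1.** *Assume Conditions 1 and 2.*

*(a) There is a neighbourhood of $(\theta_j^0)_{j\le k}$ such that, for each $c>0$, we have $|\psi-\psi'|\le C\|F_\psi-F_{\psi'}\|$ whenever both parameters have locations in this neighbourhood and weights at least $c$.*

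*(b) For every $\delta>0$, $\eta_n:=\max_i\sup_{\psi\in\mathcal V_n}|\log(f_\psi/f_0)(X_i)|=o_P(n^{-1/2+\delta})$.*

*(c) If $\pi$ is continuous and positive near $\psi_0$, then $n^{D/2}\int_{\mathcal V_n}L_n\pi$ is bounded away from zero in probability. The law with density proportional to $1_{\mathcal V_n}L_n\pi$ is within $o_P(1)$ of $\mathcal N(\hat\psi_n,(nI_0)^{-1})$ in total variation.*

*Proof.* (a) Write
$$F_\psi-F_{\psi'}=\sum_j(w_j-w_j')F_{\theta_j}+\sum_jw_j'(\theta_j-\theta_j')\cdot\int_0^1\nabla F_{\theta_j'+t(\theta_j-\theta_j')}\,dt.$$
By Condition 1(b), there are $k(d+1)$ points at which the matrix of values of $F_{\theta_j^0}$ and $\partial_lF_{\theta_j^0}$ is invertible. Its entries are continuous in the locations by Condition 2, and nearby matrices have uniformly bounded inverses.

(b) Near $\psi_0$ we have $|\nabla_\psi\log f_\psi|\le CM$. Since $M(X_1)$ has all moments, $\max_iM(X_i)=o_P(n^\delta)$ for every $\delta>0$.

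(c) The parametric Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) gives the Gaussian approximation for such a prior under three hypotheses. These are differentiability in quadratic mean, nonsingular information, and uniformly consistent tests against the complement of each neighbourhood of $\psi_0$. On a small fixed ball they follow, respectively, from Condition 2 (ibid., Lemma 7.6), Condition 1(b), and part (a). Restricting to $\mathcal V_n$ removes a vanishing mass.

By local asymptotic normality, $\log L_n(\psi_0+t/\sqrt n)$ is tight for each $t$. By Fubini's theorem, with probability arbitrarily close to one, it exceeds a fixed constant on half of the unit ball. This gives the lower bound. ∎

Put $\Lambda_n(\xi)=\sum_i\log\{1+f_\xi(X_i)/(nf_0(X_i))\}$.

**Lemma 2.** *For every finite measure $\xi$ and set $A$, with $V=\int v_A\,d\xi$,*
$$E_0\Big(|\xi|-\int u_A\,d\xi-\Lambda_n(\xi)\Big)_+\le2V+V^2.$$

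*Proof.* Let $g=1_A\int_{\{v_A<1\}}f_\theta\,\xi(d\theta)$ and $Y_i=g(X_i)/(nf_0(X_i))$. Since $\xi(v_A=1)\le V$,
$$E_0\sum_iY_i=\int g\ge|\xi|-\int u_A\,d\xi-V.$$
Minkowski's inequality gives $E_0\sum_iY_i^2=n^{-1}\int g^2/f_0\le V^2$. Hence $\sum_iY_i$ has standard deviation at most $V$. Now use $\Lambda_n(\xi)\ge\sum_iY_i-\sum_iY_i^2/2$. ∎

In the rest of this appendix, Conditions 1–4 are in force.

**Lemma 3.** *For every $\delta>0$, $P_0(Z_n\ge n^{-D/2-\beta\gamma-\delta})\to1$.*

*Proof.* Restrict (5) to $\psi\in\mathcal V_n$ and to the set $\mathcal S_n$ of pairs $(S,\nu)$ satisfying
$$n^{\beta+\delta}\le S\le2n^{\beta+\delta},\qquad|\nu|\le1,\qquad\int(u_{A_n}+v_{A_n})\,d\nu\le n^{\beta+\delta-1}.$$
The restriction on the atoms of $\nu$ in (5) is automatic here. By (1) and Condition 4, the $\mathsf Q$-probability of the last two constraints tends to $\mathsf Q(T\le1)>0$. So the $(S,\nu)$ factor of (5) gives $\mathcal S_n$ mass $n^{-(\beta+\delta)\gamma+o(1)}$.

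On $\mathcal S_n$ we have $|\xi|\le n^{1/2-\delta}$, and Lemma 2 gives $E_0(|\xi|-\Lambda_n(\xi))_+\le4$. By concavity, $\log(1+e^{-\eta}x)\ge e^{-\eta}\log(1+x)$ for $\eta,x\ge0$. Therefore
$$\log\frac{L_n(G)}{L_n(\psi)}\ge e^{-\eta_n}\Lambda_n(\xi)-|\xi|\ge-(|\xi|-\Lambda_n(\xi))_+-\eta_n|\xi|.$$
The last term is uniformly $o_P(1)$ by Lemma 1(b). Jensen's inequality over $\mathcal S_n$, Markov's inequality and Lemma 1(c) give
$$Z_n\ge e^{-O_P(1)}n^{-D/2-(\beta+\delta)\gamma+o(1)}.$$
Since $\delta$ is arbitrary, the result follows. ∎

### A.2 Localization

Let $\mathcal E_n$ be the event that all observations lie in $A_n$ and their empirical distribution function is uniformly within $\varepsilon_n/2$ of $F_0$. Then $P_0(\mathcal E_n)\to1$. For any event $\mathcal B$, Fubini's theorem gives
$$E_0\big[1_{\mathcal E_n}Z_n\,\Pi(\mathcal B\mid X_{1:n})\big]=\mathbb P(\mathcal B\cap\mathcal E_n).\tag{6}$$
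Call $\mathcal B_n$ *negligible* if $\mathbb P(\mathcal B_n\cap\mathcal E_n)=O(n^{-D/2-\beta\gamma-\delta})$ for some $\delta>0$. By (6) and Lemma 3, negligible events have vanishing posterior probability.

If $\|F_G-F_0\|>\varepsilon_n$, apply Hoeffding's inequality at a point where the difference exceeds $\varepsilon_n$. This gives
$$P_G^n(\mathcal E_n)\le2e^{-(\log n)^2/2}.\tag{7}$$

**Lemma 4.** *For every $\delta>0$, with high posterior probability,*
$$n^{\beta-\delta}\le S\le n^{\beta+\delta},\qquad n^{-\delta}\le|\nu|\le n^\delta,\qquad|\psi-\psi_0|\le C(\varepsilon_n+|\nu|/S).$$

*Proof.* By (7), we may assume $\|F_G-F_0\|\le\varepsilon_n$. Choose $0<\delta_1<\min(\delta,1/4,\sigma\delta/\gamma)$.

*Step 1: the event $T<n^{\beta-\delta_1}$ is negligible.* Suppose first that $\kappa<\sigma/2$. On this event,
$$P_G^n(\mathcal E_n)\le e^{-nP_G(A_n^c)}\le\exp\Big(-n^{1-\beta+\delta_1}\int u_{A_n}\,d\mu\Big).$$
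By (1), the right side has $\mathsf Q$-expectation $\exp(-n^{\kappa+\sigma\delta_1}q_n)$. This is smaller than every power of $n$, so (4) proves the claim.

Suppose next that $\kappa=\sigma/2$, so that $\beta=1/2$. By Condition 1(b), for every $L$ there are points $x_1,\dots,x_L$ such that the continuous functions $\phi_l(\theta)=F_\theta(x_l)-F_0(x_l)$ are linearly independent on $U_1$. The vector $Y=\int\phi\,d\mu$ satisfies
$$|\mathsf Ee^{it\cdot Y}|=\exp\Big(-\cos\frac{\pi\sigma}{2}\int|t\cdot\phi|^\sigma dH\Big)\le e^{-c|t|^\sigma},$$
so it has a bounded density. Our event forces $\max_l|Y_l|\le T\varepsilon_n\le n^{-\delta_1}\log n$. Its $\mathsf Q$-probability is therefore $O((n^{-\delta_1}\log n)^L)$. Take $L$ large and use (4).

*Step 2: each $U_j$ contains a large atom.* Let $T_m$ be the mass of $\mu$ outside its $m$ heaviest atoms. Under $\mathsf Q$, the ranked masses are $C\Gamma_i^{-1/\sigma}$, where $\Gamma_i$ is gamma with shape $i$. For $b\ge1$ and $m>b/\sigma$, Minkowski's inequality gives
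$$(\mathsf ET_m^b)^{1/b}\le C\sum_{i>m}\Big\{\frac{\Gamma(i-b/\sigma)}{\Gamma(i)}\Big\}^{1/b}<\infty,$$
because the terms are of order $i^{-1/\sigma}$. Hence, for $b>2$,
$$\Pi(T\ge n^{1/4},\,T_m>\sqrt T)\le\mathsf E[T^{1-b/2}T_m^b;\,T\ge n^{1/4}]\le Cn^{-(b/2-1)/4}.$$
Fix $b$, and then $m$, large enough to make this event negligible.

On the remaining event, the $m$ heaviest atoms carry mass at least $1-n^{-1/8}$ under $G$. Their normalized mixture is thus within $\varepsilon_n+n^{-1/8}$ of $F_0$. By Condition 1(a), it converges weakly to $G_0$ along every sequence of such configurations. It follows that, uniformly,
$$s_j\ge cT\quad\text{and}\quad\theta_j\to\theta_j^0,\qquad\text{where }c=\min_jw_j^0/(2m).$$
In particular $w_j\ge c$, $S\le T\le S/c$, $\pi(\psi)\le C$ and $h(T)\le Ch(S)$.

*Step 3: integration over $\psi$.* Fix $(S,\nu)$. Any two values $\psi,\psi'$ compatible with the restrictions so far satisfy $\|F_\psi-F_{\psi'}\|\le2\varepsilon_n/c$. By Lemma 1(a), these values form a set of volume at most $C\varepsilon_n^D$. Under the same restrictions, (5) therefore bounds the prior mass of any event $\{(S,\nu)\in\mathcal S\}$ by
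$$C\varepsilon_n^D\int_{cn^{\beta-\delta_1}}^\infty h(S)S^{-1-k\sigma}\,\mathsf Q\{\nu:(S,\nu)\in\mathcal S\}\,dS.$$
Using (3), we evaluate this bound in three cases.

- For $|\nu|>n^\delta$, it is at most $n^{-D/2-\beta\gamma+\gamma\delta_1-\sigma\delta+o(1)}$.
- For $S>n^{\beta+\delta}$, it is at most $n^{-D/2-\beta\gamma-\gamma\delta+o(1)}$.
- For $|\nu|<n^{-\delta}$, it is smaller than every power of $n$.

All three events are negligible. Also $S\ge cn^{\beta-\delta_1}\ge n^{\beta-\delta}$. Finally $\|F_\psi-F_0\|\le\varepsilon_n+|\nu|/S$, and Lemma 1(a) gives the bound on $\psi$. ∎

Thus, with high posterior probability, the selected atoms are the $k$ heaviest, $\psi=\psi(G)$, and $R(G)=|\nu|/(S+|\nu|)$.

### A.3 Factorization

Assume $\kappa<\sigma/2$. Fix $\delta>0$ with $3\delta<\beta-1/2$, and put $m_n=n^{1-\beta+2\delta}\le n^{1/2-\delta}$. Given $G$ and the data, $X_i$ is allocated to an atom of $\nu$ with probability
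$$b_i(\psi,\xi)=\frac{f_\xi(X_i)}{nf_\psi(X_i)+f_\xi(X_i)}.$$
Let $z_i'$ record that atom, with $z_i'=0$ if $X_i$ is allocated elsewhere. Define
$$\mathcal D_n=\{(S,\nu):S\ge n^{\beta-\delta},\ |\nu|\le n^\delta\},\qquad\mathcal G_n=\Big\{(S,\nu)\in\mathcal D_n:\sum_ib_i(\psi_0,\xi)\le4m_n\Big\}.$$
On $\mathcal D_n$ we have $|\xi|\le m_n$. Put $G^0_\xi=(nG_0+\xi)/(n+|\xi|)$.

We use the following consequence of the exponential Markov inequality. If $Y$ is a sum of independent $[0,1]$-valued variables and $EY\le m$, then
$$P(Y>3m)\le e^{-m}.\tag{8}$$

**Lemma 5.** *Up to $o_P(1)$ in total variation, the posterior of $(\psi,S,\nu,z')$ has the following form. The parameter $\psi$ has law $\mathcal N(\hat\psi_n,(nI_0)^{-1})$ and is independent of the other variables. The law of $(S,\nu)$ is proportional to*
$$1_{\mathcal G_n}L_n(G^0_\xi)\,h(S+|\nu|)\,S^{-1-k\sigma}\,dS\,\mathsf Q(d\nu).$$
*Given $(S,\nu)$ and the data, $z'$ has its conditional law under the mixing measure $G^0_\xi$.*

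*Proof.* By Lemma 4, the posterior concentrates on $\mathcal V_n\times\mathcal D_n$, where (5) is a product measure. Under $P_G^n$, the $b_i(\psi,\xi)$ are independent with mean $|\xi|/(n+|\xi|)\le m_n/n$. By (8), the event $\sum_ib_i(\psi,\xi)>3m_n$ is negligible on this set. Since $b_i(\psi,\xi)/b_i(\psi_0,\xi)\in[e^{-\eta_n},e^{\eta_n}]$, the posterior concentrates on $\mathcal V_n\times\mathcal G_n$.

For $x\ge0$, the derivative of $t\mapsto\log(1+e^tx)$ lies between $0$ and $e^{|t|}x/(1+x)$. So on $\mathcal V_n\times\mathcal G_n$,
$$\left|\log\frac{L_n(G)}{L_n(\psi)L_n(G^0_\xi)}\right|\le\eta_ne^{\eta_n}\sum_ib_i(\psi_0,\xi)\le4\eta_ne^{\eta_n}m_n=o_P(1).$$
Together with Lemma 1(c), this proves the assertion about $(\psi,S,\nu)$.

Conditionally on $z_i'\ne0$, the law of $z_i'$ does not involve $\psi$. Replacing $\psi$ by $\psi_0$ therefore changes the law of $z'$ by at most
$$\sum_i|b_i(\psi,\xi)-b_i(\psi_0,\xi)|\le4(e^{\eta_n}-1)m_n=o_P(1).\qquad∎$$

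## Appendix B. Proofs of the results of Section 3

**Proof of Theorem 1.** Fix a small $\delta>0$. By Lemma 4, we may assume $n^{\beta-\delta}\le T\le n^{\beta+\delta}$.

Put $x=n^{\beta-\delta-1}$. Then $K_n$ is at most the number of atoms of $\mu$ heavier than $x$, plus the number of observations allocated to the others. Under $\mathbb P$ and given $\mu$, the second number is binomial with mean at most $\sum_{s_i\le x}s_i/x$. Hence
$$\mathbb E[e^{K_n}\mid\mu]\le\exp\Big(2\sum_i\min(1,s_i/x)\Big).$$
By the exponential formula for Poisson processes, the right side has $\mathsf Q$-expectation $\exp(Cx^{-\sigma})=\exp(Cn^{\kappa+\sigma\delta})$. Markov's inequality and (4) show that $K_n>n^{\kappa+\delta}$ is negligible.

The lower bound is trivial if $\kappa=0$. Otherwise take $\delta<\kappa/2$. Under $\mathsf Q$, the number of atoms heavier than $n^{\beta+2\delta-1}$ is Poisson with mean $cn^{\kappa-2\sigma\delta}$. By a Poisson tail bound and (4), it exceeds $n^{\kappa-2\delta}$ outside a negligible event. Each such atom has weight at least $n^{\delta-1}$ in $G$. All of them are therefore occupied, except with $\mathbb P$-probability at most $ne^{-n^\delta}$. ∎

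**Proof of Theorem 2.** Since $P_\theta\ll P_0$ and $P_0(A_n^c)\to0$, bounded convergence gives $q_n\to0$.

*Step 1: change of variable.* Put
$$g=k+\alpha/\sigma,\qquad t_n=nq_n^{1/\sigma}=n^{\beta+o(1)},\qquad y=(t_n/S)^\sigma.$$
Then $\xi=(y/q_n)^{1/\sigma}\nu$. When all the data lie in $A_n$, the law of $(y,\nu)$ in Lemma 5 is proportional to $W_n\rho_n\,dy\,\mathsf Q(d\nu)$, where
$$W_n=1_{\mathcal G_n}1\{X_{1:n}\in A_n^n\}L_n(G^0_\xi),\qquad\rho_n=1_{\mathcal D_n}\,y^{k-1}\frac{h(S+|\nu|)}{h(t_n)}.$$
Each fixed $(y,\nu)$ eventually corresponds to a point of $\mathcal D_n$. By regular variation and Potter's bound,
$$\rho_n\to y^{g-1},\qquad\rho_n\le\bar\rho(y):=Cy^{g-1}\max(y,1/y)^{g/2}.$$
Let $W_n^*=\exp(-\int u_{A_n}d\xi)$. By (1), $\mathsf EW_n^*=e^{-y}$. The integrable function $\bar\rho(y)e^{-y}$ will justify each use of dominated convergence.

*Step 2: replacing $W_n$ by $W_n^*$.* On $\mathcal D_n$,
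$$E_0W_n\le P_{G^0_\xi}(A_n)^n\le\Big(1-\frac{\int u_{A_n}d\xi}{n+|\xi|}\Big)^n\le e^{m_n^2/n}W_n^*=(1+o(1))W_n^*.$$
For the opposite direction, fix $y$ and put
$$e_n=\int\{P_\theta(A_n\setminus B_n)+v_{B_n}(\theta)\}\,\xi(d\theta).$$
By (1) and Condition 5, $e_n\to0$ in $\mathsf Q$-probability. Since $\log L_n(G^0_\xi)\ge\Lambda_n(\xi)-|\xi|$, Lemma 2 with $A=B_n$ gives
$$E_0\big(\log W_n^*-\log L_n(G^0_\xi)\big)_+\le2e_n+e_n^2.$$
Also $E_0b_i(\psi_0,\xi)\le|\xi|/n$. By (8), both indicators in $W_n$ therefore tend to one in $P_0\otimes\mathsf Q$-probability.

It follows that $(W_n^*-W_n)_+\to0$ in $P_0\otimes\mathsf Q$-probability for each $y$. This variable is at most $W_n^*\le1$. Now use the identity $|W_n-W_n^*|=2(W_n^*-W_n)_++W_n-W_n^*$, the upper bound on $E_0W_n$, and dominated convergence. They give
$$E_0\iint|W_n\rho_n-W_n^*y^{g-1}|\,dy\,\mathsf Q(d\nu)\longrightarrow0.$$
The normalizing constant thus tends to $\Gamma(g)$ in probability. The posterior of $y$ converges in total variation to the density $y^{g-1}e^{-y}/\Gamma(g)$.

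*Step 3: transfer to the allocations.* Let $\mathcal B_n$ be an event depending on $(y,\nu,z')$. Let $p_n(y)$ be its probability when $\nu\sim\mathsf Q$ and the allocations are sampled from $G^0_\xi$. We claim that if $p_n(y)\to0$ for each $y$, then $\Pi(\mathcal B_n\mid X_{1:n})\to0$ in probability.

Indeed, on $\mathcal D_n$, a change of measure gives
$$E_0\big[W_nP_{G^0_\xi}(\mathcal B_n\mid X_{1:n})\big]\le\min\{2W_n^*,\,P_{G^0_\xi}(\mathcal B_n)\}.$$
The unnormalized mass of $\mathcal B_n$ under the law of Lemma 5 thus has expectation at most $\int\bar\rho(y)\min\{2e^{-y},p_n(y)\}\,dy$. This tends to zero, which proves the claim.

*Step 4: counting.* Let $J_n$ be the number of occupied atoms of $\nu$, so that $0\le K_n-J_n\le k$. Fix $y$, sample as in Step 3, and denote the masses of $\xi$ by $a_j$.

Given $\xi$ with $|\xi|\le m_n$, the mean of $J_n$ is
$$\sum_j\Big\{1-\Big(1-\frac{a_j}{n+|\xi|}\Big)^n\Big\}=(1+o(1))\sum_j(1-e^{-a_j}),$$
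uniformly in $\xi$. Its variance is at most its mean, because occupancy indicators are negatively correlated. Under $\mathsf Q$, the last sum has mean $y/q_n$ and variance at most $y/q_n$. Hence $q_nJ_n\to y$ in probability.

By Step 3, for every $\epsilon>0$, we have $|q_nK_n-y|\le\epsilon$ with high posterior probability. Step 2 completes the proof. ∎

## Appendix C. Proofs of the results of Section 4

**Proof of Theorem 3.** Lemma 4 gives the assertions about $R(G)$ and $\psi(G)$. Under $\mathbb P$ and given $G$, $N_n$ is binomial with parameters $n$ and $R(G)$, so its bound follows from (8).

Under Condition 5, fix $y$ and sample as in Step 3 above. Then $q_n^{1/\sigma}|\xi|=y^{1/\sigma}|\nu|$ is tight, and $\#\{i:z_i'\ne0\}$ has conditional mean at most $|\xi|$. Step 3 therefore applies to the event that $|\xi|+\#\{i:z_i'\ne0\}$ exceeds $M_nq_n^{-1/\sigma}$. With high posterior probability, this sum bounds $nR(G)+N_n$. ∎

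**Proof of Theorem 4.** The first assertion follows from Lemmas 4 and 5. In the exact-fitted model, Lemma 1(c) bounds the marginal likelihood ratio below by a power of $n$. Then (6), (7), Condition 1(a) and Lemma 1(a) place the relabelled parameter in $\mathcal V_n$ with high posterior probability. Lemma 1(c) gives the Gaussian approximation. ∎

**Proof of Corollary 1.** Work on the event of Theorem 3, where $R=R(G)<n^{-1+\kappa/\sigma+\delta}$ and $R\to0$. With probability at least $1-CR$, the $k$ heaviest atoms come first in size-biased order.

Take $c_0$ small relative to the true weights and separations. These $k$ atoms then survive both stages, at unchanged locations. All other atoms together weigh at most $R<(c\omega)^r$, so none survives. The final weight of atom $j$ lies between $(1-R)w_j$ and $(1-R)w_j+R$. This proves the first assertion.

If $\kappa<\sigma/2$, then $\sqrt nR\to0$ a posteriori. By Theorem 4, the posterior of $\sqrt n(\psi(\tilde G)-\hat\psi_n)$ converges weakly to $\mathcal N(0,I_0^{-1})$. This is also the limit law of $\sqrt n(\hat\psi_n-\psi_0)$ under $P_0$. The delta method and convergence of quantiles give the coverage and the length. ∎

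**Proof of Proposition 1.** In the stick-breaking representation, write the first $k$ weights as $(1-t)w_j$. For $\psi\in\mathcal V_n$ and $t\le1/n$, the density of $(\psi,t)$ is at least $ct^{\alpha-1}$, and $f_G\ge(1-1/n)f_\psi$. By Lemma 1(c), $Z_n\ge n^{-D/2-\alpha-1}$ with probability tending to one. Take $A_n=\mathcal X$ in (6). We may then discard any event whose intersection with $\mathcal E_n$ has $\mathbb P$-probability smaller than every power of $n$.

Fix $1/2<b'<b<1$. By (7), it suffices for the bound on $R(G)$ to exclude
$$\mathcal B_n=\{G:R(G)\le n^{-b},\ \|F_G-F_0\|\le\varepsilon_n\}.$$
By Condition 1(a), the $k$ heaviest atoms of any $G\in\mathcal B_n$ have weights at least $c$, and one lies in $U_1$. Hence $\int f_\theta^2/f_G\le C$ for $\theta\in U_1$.

Let $G^{-j}$ be $G$ with its $j$th atom removed, renormalized. Invariance of the Dirichlet process under size-biased deletion gives, for $\varphi\ge0$,
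$$\mathbb E\sum_j\varphi(G^{-j},w_j,\theta_j)=\iint\mathbb E\,\varphi(G,w,\theta)\,\alpha w^{-1}(1-w)^{\alpha-1}dw\,H(d\theta).$$
The measure on the right gives $[2n^{-b},n^{-b'}]\times U_1$ mass at least $c\log n$. Let $Q_n$ be its normalized restriction to that set, and put
$$\ell_{w,\theta}(G)=\frac{L_n((1-w)G+w\delta_\theta)}{L_n(G)},\qquad\bar\ell(G)=\int\ell_{w,\theta}(G)\,dQ_n.$$
For $G\in\mathcal B_n$, the added atom is the only one with weight in $[2n^{-b},n^{-b'}]$. No mixing measure is therefore counted twice, and
$$Z_n\ge c\log n\int_{\mathcal B_n}L_n\,\bar\ell\,d\Pi.$$
Thus $\Pi(\mathcal B_n,\ \bar\ell\ge1/4\mid X_{1:n})\le C/\log n$.

It remains to discard $\mathcal B_n\cap\{\bar\ell<1/4\}$. Under $P_G$, the variable $Y=f_\theta/f_G-1\ge-1$ has mean zero and bounded variance. Put $s=n^{b'-1/2}$, so that $sw\le n^{-1/2}$. Taylor's formula gives
$$(1+wY)^{-s}\le1-swY+Cs^2w^2Y^2.$$
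Hence $E_G\ell_{w,\theta}^{-s}\le(1+C/n)^n$, and $P_G^n(\ell_{w,\theta}<1/2)\le C2^{-s}$. If $\bar\ell<1/4$, then $Q_n(\ell_{w,\theta}<1/2)\ge1/2$. By Markov's inequality, $P_G^n(\bar\ell<1/4)\le2C2^{-s}$, as required.

The bound on $N_n$ follows from the bound on $R(G)$ and from $\mathbb P(N_n<nR(G)/2\mid G)\le e^{-nR(G)/8}$. ∎

## Appendix D. Details on the examples of Section 5

**Conditions 1 and 2.** In each example the scores are polynomials, and the kernels have locally uniform exponential tail bounds. This gives Condition 2. The extra assumption of Proposition 1 holds for small $U_1$, because each kernel is an exponential family with open natural parameter space.

Up to a common factor, a linear relation in Condition 1(b) has the form $\sum_jP_j(x)e^{Q_j(x)}=0$. Here the $P_j$ are polynomials, and the $Q_j$ are distinct polynomials without constant term. Along a generic ray, or along the integers in the Poisson case, one exponential dominates the others faster than any power. Every $P_j$ must therefore vanish. At each parameter, the constant function and the scores are linearly independent, which proves Condition 1(b).

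For Condition 1(a), pass to a subsequence along which the $m$ weights converge. Components with positive limiting weight are tight, so we may assume that they converge weakly. Each limit is either a kernel, in which case the parameters converge, or degenerate. Degenerate limits are Lebesgue singular, or equal to $\delta_0$ in the Poisson case. The nondegenerate part thus has density $f_0$ (for $x\ge1$ in the Poisson case). By the preceding argument, its mixing measure is $G_0$.

Below, $r_n=\sqrt{2\log n}$.

**Proof of Proposition 2.** (a) Take $A_n=\{|x|\le C\sqrt{\log n}\}$, with $C$ large enough that $nP_0(A_n^c)\to0$. For every $\epsilon>0$, $H$ gives positive mass to $\{\Sigma_{11}\ge C^2/\epsilon\}$. On this set, $P_\theta(A_n^c)\ge n^{-\epsilon}$ for large $n$. Apply (2).

(b) Put $\ell(x)=\min_j\{x^\top(\Sigma_j^0)^{-1}x\}^{1/2}$, and take
$$A_n=\{\ell\le r_n+\sqrt{r_n}\},\qquad B_n=\{\ell\le r_n-\sqrt{r_n}\}.$$
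Gaussian tail bounds give $nP_0(A_n^c)\to0$. On $B_n$ we have $nf_0\ge\exp(cr_n^{3/2})$, so
$$v_{B_n}(\theta)^2\le Ce^{-cr_n^{3/2}}(\det\Sigma)^{-1/2}.$$
Wishart determinants have all positive moments. Hence $\int v_{B_n}^\sigma dH=o(r_n^{-2a})$.

The block decomposition of the inverse Wishart law (Gupta and Nagar, 2000, Chapter 3) gives $\Sigma=Vbb^\top+\Sigma'$, where $V=\Sigma_{11}$, $b$ is the first column of $\Sigma$ divided by $V$, and $\Sigma'=\operatorname{diag}(0,\Sigma_{22\cdot1})$. It has the following properties.

- $V$ is inverse gamma with parameters $(a,\Psi_{11}/2)$ and is independent of $(b,\Sigma')$.
- $\Sigma_{22\cdot1}\sim\mathrm{IW}_{p-1}(\nu_0,\Psi_{22\cdot1})$.
- Given $\Sigma'$, the vector $b$ is Gaussian with fixed mean and covariance $\Sigma'/\Psi_{11}$.

Thus $\operatorname{tr}\Sigma'$ and $|b|^2$ have finite moments of every order below $a+1/2$. For $p=1$, take $b=1$ and $\Sigma'=0$.

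An observation from $P_\theta$, with $\theta\sim H$, can be written
$$X=\sqrt V\,(Y+Z/\sqrt{\lambda_0})\,b+X',\qquad X'=m_0+\Sigma'^{1/2}(Y'+Z'/\sqrt{\lambda_0}).$$
Here $Y,Z,Y',Z'$ are independent standard Gaussians, and $(V,b,\Sigma',Z,Z')$ determines $\theta$. Conditional probabilities below are given these five variables.

Fix a small $c_1>0$. By Jensen's inequality in $Z'$ and the moment bound on $\Sigma'$,
$$E\big[P(|X'|>c_1r_n\mid\cdot)^\sigma\big]\le CE\,e^{-cr_n^2/(1+\operatorname{tr}\Sigma')}=o(r_n^{-2a}).$$
Since $x\mapsto x^\sigma$ is subadditive, we may restrict all conditional probabilities to $|X'|\le c_1r_n$.

Substitute $V=r_n^2t$. The law of $V$ becomes
$$r_n^{-2a}\,\frac{(\Psi_{11}/2)^a}{\Gamma(a)}\,t^{-a-1}e^{-\Psi_{11}/(2r_n^2t)}\,dt.$$
The restricted conditional probability of $A_n^c$ converges pointwise to $P(\sqrt t\,\ell(b)|Y+Z/\sqrt{\lambda_0}|>1\mid b,Z)$. That of $A_n\setminus B_n$ converges to zero. Both are bounded by $P(\sqrt t\,|b|\,|Y+Z/\sqrt{\lambda_0}|>c\mid b,Z)$.

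By Jensen's inequality in $Z$, the $\sigma$th power of this bound has $Z$-average at most $Ce^{-c/(t|b|^2)}$. This is integrable against $t^{-a-1}dt$ and the law of $b$, because $E|b|^{2a}<\infty$. Dominated convergence now gives Condition 5 and $q_n\sim C_0(\log n)^{-a}$, where
$$C_0=\frac{(\Psi_{11}/4)^a}{\Gamma(a)}\,E[\ell(b)^{2a}]\int_0^\infty t^{-a-1}E\Big[P\big(\sqrt t\,|Y+Z/\sqrt{\lambda_0}|>1\mid Z\big)^\sigma\Big]dt.\tag{9}$$
In particular $q_n=n^{-o(1)}$, so these sets $A_n$ satisfy Condition 4 with $\kappa=0$. ∎

**Proof of Proposition 3.** We have $\int f_\theta^2/f_0\le e^{|\theta-\theta_1^0|^2}/w_1^0$. If $\sigma\tau^2<1$, the power $\sigma/2$ of this bound is $H$-integrable, so $\kappa=\sigma/2$.

Suppose $\sigma\tau^2\ge1$. Take $A_n=\{|x|\le r_n+\sqrt{r_n}\}$, so that $nP_0(A_n^c)\to0$, and put $t=|\theta|/r_n$. The region $t>1$ has $H$-mass $n^{-1/\tau^2+o(1)}$. Uniformly for $t\le1$, the density of $H$ is $n^{-t^2/\tau^2+o(1)}$ and $u_{A_n}(\theta)=n^{-(1-t)^2+o(1)}$.

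Next use $f_0(x)\ge e^{-|x|^2/2-C|x|-C}$ and maximize $|x|^2/2-|x-\theta|^2$ over $A_n$. This gives
$$v_{A_n}(\theta)\le\begin{cases}n^{-1/2+t^2+o(1)},&t\le1/2,\\ n^{-(1-t)^2+o(1)},&1/2\le t\le1.\end{cases}$$
These are the exponents of sparse normal mixture detection (Donoho and Jin, 2004).

The function $t^2/\tau^2+\sigma(1-t)^2$ has minimum $\sigma/(1+\sigma\tau^2)$, attained at $t=\sigma\tau^2/(1+\sigma\tau^2)$. The function $t^2/\tau^2+\sigma(1/2-t^2)$ is nonincreasing on $[0,1/2]$ and agrees with the first one at $1/2$. The volume of $\{t\le1\}$ is $n^{o(1)}$, so the upper bound in Condition 4 holds with $\kappa=\sigma/(1+\sigma\tau^2)$. Integrating over a unit ball around a minimizing $\theta$ gives the matching lower bound on $q_n$. ∎

**Proof of Proposition 4.** For Poisson kernels, take $A_n=\{x\le2\log n/\log\log n\}$. Then $P_0(A_n^c)=n^{-2+o(1)}$. The predictive law is negative binomial, so $P_H(A_n^c)\ge e^{-C\log n/\log\log n}$. Apply (2).

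For exponential kernels, put $x_n=\log n/\min_j\theta_j^0$, $A_n=[0,x_n+\sqrt{x_n}]$ and $B_n=[0,x_n-\sqrt{x_n}]$. Then $nP_0(A_n^c)\to0$ and
$$q_n=\{1+\sigma(x_n+\sqrt{x_n})/b\}^{-a}.$$
Moreover,
$$v_{B_n}(\theta)^2\le C\theta e^{-c\sqrt{x_n}},\qquad P_\theta(A_n\setminus B_n)\le2\theta\sqrt{x_n}\,e^{-\theta x_n/2}.$$
The integral in Condition 5 is therefore $O(x_n^{-a-\sigma/2})=o(q_n)$. ∎
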